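# Limits of the critical multiplier decomposition for open-pit mine scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chicoisne, Espinoza, Goycoolea, Moreno and Rubio showed that, with one resource and one destination per block, the LP relaxation of open-pit production scheduling splits exactly into single-period problems. They proposed extending this to several resources and several destinations. We study how much of the decomposition survives when all resource capacities follow a common time profile. For both extensions we find the smallest LP value compatible with given single-period values, and construct a mine that attains it.

With one destination, the LP value is at least 0.82 times the decomposition bound, whatever the number of resources, the precedences and the signs of the profits. This constant cannot be raised above $\sqrt3/2\approx0.866$. With several destinations and $T$ periods, the worst-case ratio is $1/T$. If capacities are constant and discounting is geometric, it is instead exactly the Hill–Kertz constant $0.745\ldots$ of optimal stopping, already for one resource and two destinations. In that setting, the best a priori choice of destination shares retains a fraction $1-1/e$ of the LP value, and this is also tight. The guarantees concern LP relaxations, not integer schedules.

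**Keywords:** open pit mining, linear programming, decomposition, worst-case analysis.

## 1 Introduction

The long-term plan of an open-pit mine specifies when each block of a deposit is removed and where it is sent. A block can be removed only after the blocks that cover it, and the mill and the mining fleet limit the work done each year. Since Lerchs and Grossmann [17], planners have approached this dynamic problem through static ones:

1. For each period, find the best pit that can be mined with all the capacity available up to that period.
2. Assemble these pits into a schedule.

The first step gives an upper bound on the net present value. This article asks how much of that bound the second step can deliver in the LP relaxation.

Let $\mathcal B$ be the set of blocks, with $(a,b)\in\mathcal A$ when $a$ must precede $b$. Sending block $b$ to destination $d\in\mathcal D$ earns $p_b^d\in\mathbb R$ and consumes $q_{r,b}^d\ge0$ units of resource $r$. Let $Q$ be the matrix of these consumptions. For $y\in\mathbb R^{\mathcal B\times\mathcal D}$ write $x_b=\sum_d y_b^d$, and let

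$$P=\{y\ge 0:\ x_b\le 1\ \ \forall b\in\mathcal B,\quad x_b\le x_a\ \ \forall (a,b)\in\mathcal A\}.$$

Given discount factors $\delta_1\ge\dots\ge\delta_T>0$, the relaxation of Johnson's formulation [14], with precedences imposed on the total extracted fraction, is

$$
\begin{aligned}
LP=\max\ &\sum_{t=1}^T\delta_t\,p\,(y^t-y^{t-1})\\
\text{s.t. }&Q(y^t-y^{t-1})\le h_t\,c,\quad y^t\in P\qquad t=1,\dots,T,\\
&0=y^0\le y^1\le\dots\le y^T.
\end{aligned}\tag{1}
$$

Here $c\ge0$ is a vector and each $h_t>0$ is a scalar. Thus we assume throughout that capacities are *proportional*: they may change over time, but they do so together. An instance is *stationary* if $h_t=1$ and $\delta_t=\delta^{t-1}$ for some $0<\delta<1$. With a single destination, (1) is the relaxation of the problem called C-PIT in [6].

Put $U_t=h_1+\dots+h_t$ and $\gamma_t=\delta_t-\delta_{t+1}$, where $\delta_{T+1}=0$. Define the *single-period values* $f_t$ and the *decomposition bound* $DB$ by

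$$CP(U)=\max\{py:\ y\in P,\ Qy\le Uc\},\qquad f_t=CP(U_t),\qquad DB=\sum_{t=1}^T\gamma_tf_t .$$

The Critical Multiplier Algorithm of Chicoisne et al. [6] rests on the identity $LP=DB$, which they prove for one resource and one destination. For two resources they drop one resource at a time and keep the smaller bound. Their final remarks propose extending the method to several resources, and then to Johnson's formulation.

Later work has mainly addressed these models with iterative methods that treat all periods together. Boland et al. [4] use aggregation and disaggregation. Bienstock and Zuckerberg [3] solve (1) by a Lagrangian scheme, which Muñoz et al. [19] interpret as column generation. Carrasco et al. [5] give approximation guarantees for discounted project scheduling. Goycoolea et al. [10] analyze Lane's method [16] for choosing destinations over time. We know of no earlier worst-case analysis of $LP/DB$ beyond the case treated in [6].

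The question also resembles incremental optimization [2, 11, 18], where one nested solution competes with the optimum for every budget. A standard device there, and in minimum latency problems [9], is to concatenate solutions for increasing budgets. We use a fractional form of this device and prove that, in our setting, no other method has a better worst case.

In this article we introduce two linear programs, $A(f)$ and $B(f)$, each with $O(T^2)$ variables regardless of the size of the mine. Among all instances with single-period values $f$, the least value of $LP$ is exactly $A(f)$ for one destination and exactly $B(f)$ for several. We then evaluate these programs, with the results shown in Table 1.

| Instances | Stationary | Proportional capacities |
|---|---|---|
| One destination, one resource [6] | $1$ | $1$ |
| One destination, any number of resources | between $0.82$ and $0.9$ | between $0.82$ and $\sqrt3/2$ |
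| Several destinations, one or more resources | exactly $\kappa=0.745\ldots$ | exactly $1/T$ |

*Table 1: The infimum of $LP/DB$. The entry $1/T$ is for a fixed horizon. The other entries range over all horizons.*

The constant $\kappa$ is the one in the i.i.d. prophet inequality of Hill and Kertz [12], Kertz [15] and Correa et al. [7]. In the limit $\delta\to1$, $\delta^T\to0$, our comparison of $B(f)$ with $DB$ corresponds to the version with Poisson arrivals studied by Allaart [1]. The constant, the use of quantiles and the form of the extremal example come from that literature. What we add in the last row of Table 1 is the exact reduction from mine scheduling, and bounds valid for each discount factor and horizon. The proofs for the middle row do not use optimal stopping.

Section 2 contains the proofs, together with a tight bound on the cost of fixing destinations in advance. Section 3 gives small examples with the horizon and discount rate used in [6].

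## 2 Methodology

We write $a^+=\max\{a,0\}$. The indices $i,j,t$ range over $1,\dots,T$ unless stated otherwise.

### 2.1 An upper bound: The single-period values

Given $f=(f_1,\dots,f_T)$, put $f_0=0$, $\Delta_i=f_i-f_{i-1}$ and $g_i=\Delta_i/h_i$. Call $f$ *admissible* if $g_1\ge\dots\ge g_T\ge0$. Summation by parts gives $DB=\sum_i\delta_i\Delta_i$, and shows that the objective of (1) equals $\sum_t\gamma_t\,py^t$.

**Proposition 2.1.** *Every instance has admissible single-period values and satisfies $LP\le DB$. Every admissible $f$ occurs in an instance with $LP=DB$.*

*Proof.* The function $CP$ is concave, nondecreasing and nonnegative, so $f$ is admissible. A feasible solution of (1) has $Qy^t\le U_tc$, and hence $py^t\le f_t$.

For the last claim, take $T$ blocks without precedences, one destination, and one resource with $c=1$. Give block $i$ profit $\Delta_i$ and consumption $h_i$, and extract it in period $i$. ∎

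So no valid upper bound that depends only on $f$, $h$ and the discount factors can improve on $DB$. It remains to see how far below $DB$ the value $LP$ can lie.

### 2.2 One destination: C-PIT with any number of resources

#### 2.2.1 The worst mine with given single-period values

With one destination we identify $y$ with $x$. Let $\bar x^j$ be optimal for $CP(U_j)$. With several resources these solutions need not be nested, so we add them and truncate the sum. For $W\in\mathbb R_+^T$ define, coordinate by coordinate,

$$X(W)=\min\Big\{1,\ \sum_jW_j\bar x^j\Big\}.$$

Clearly $X(W)\in P$. Although profits may be negative, the value of $X(W)$ can be bounded from below.

**Proposition 2.2.** *For all $W\ge0$,*

$$pX(W)\ \ge\ \sum_i\Delta_i\min\Big\{1,\sum_{j\ge i}W_j\Big\}.$$

*Proof.* The set $S=\{b:\sum_jW_j\bar x_b^j\ge1\}$ contains all predecessors of its members. Setting $\bar x^j$ to zero outside $S$ therefore gives a feasible solution of $CP(U_j)$. By optimality of $\bar x^j$, we get $\sum_{b\notin S}p_b\bar x_b^j\ge0$. This sum is the right derivative of $pX(W)$ with respect to $W_j$. Hence the continuous piecewise linear function $pX(W)$ is nondecreasing in every coordinate.

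Let $a_i=\min\{1,\sum_{j\ge i}W_j\}$, $a_{T+1}=0$ and $W'_j=a_j-a_{j+1}$. Then $0\le W'\le W$ and $\sum_jW'_j\le1$, so no truncation occurs in $X(W')$. Thus

$$pX(W)\ge pX(W')=\sum_jW_j'f_j=\sum_i\Delta_ia_i.\qquad∎$$

Let $w_{jt}$ be the multiple of $\bar x^j$ added in period $t$. We are led to the program

$$
\begin{aligned}
A(f)=\max\ &\sum_{i,t}\delta_t\Delta_iz_{it}\\
\text{s.t. }&\sum_tz_{it}\le1,\qquad z_{it}\le\sum_{j\ge i}w_{jt},\qquad\sum_jU_jw_{jt}\le h_t,\qquad z,w\ge0,
\end{aligned}\tag{2}
$$

whose dual is

$$
\begin{aligned}
A(f)=\min\ &\sum_i\mu_i+\sum_th_t\pi_t\\
\text{s.t. }&\mu_i+e_{it}\ge\delta_t\Delta_i,\qquad\sum_{i\le j}e_{it}\le U_j\pi_t,\qquad\mu,e,\pi\ge0.
\end{aligned}\tag{3}
$$

**Theorem 2.3.** *Let $f$ be admissible. Every instance with one destination and single-period values $f$ has $LP\ge A(f)$. Equality holds for one such instance with $T$ blocks, $T+1$ resources and no precedences.*

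*Proof.* Let $(z,w)$ be optimal for (2). Put $W^t_j=\sum_{s\le t}w_{js}$ and $x^t=X(W^t)$. Then

$$0\le x^t-x^{t-1}\le\sum_jw_{jt}\bar x^j,$$

so $Q(x^t-x^{t-1})\le\sum_jw_{jt}U_jc\le h_tc$. Hence $(x^t)$ is feasible for (1). By Proposition 2.2, $px^t\ge\sum_i\Delta_i\sum_{s\le t}z_{is}$. Multiplying by $\gamma_t$ and summing gives $LP\ge A(f)$.

For the second claim we build a mine from an optimal solution $(\mu,e,\pi)$ of (3).

- Block $i$ has profit $\Delta_i$.
- Resource $r\in\{1,\dots,T\}$ has $q_{r,i}=e_{ir}$ and $c_r=\pi_r$.
- Resource $0$ has $q_{0,i}=h_i$ and $c_0=1$.

By (3), extracting blocks $1,\dots,j$ is feasible for $CP(U_j)$. It is optimal because of resource $0$ and the ordering of the $g_i$. So the single-period values are $f$.

Consider any feasible schedule, and let $z_{it}$ be the fraction of block $i$ that it extracts in period $t$. The constraint on resource $t$ in period $t$ reads $\sum_ie_{it}z_{it}\le h_t\pi_t$. Therefore

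$$\sum_{i,t}\delta_t\Delta_iz_{it}\le\sum_{i,t}(\mu_i+e_{it})z_{it}\le\sum_i\mu_i+\sum_th_t\pi_t=A(f).\qquad∎$$

#### 2.2.2 A ratio that does not depend on the number of resources

We first need an inequality in one variable.

**Proposition 2.4.** *Let $k=15/13$, $\zeta>0$ and $C=k(\ln(1/\zeta))^+$. Then*

$$\min\{C,1\}-C\zeta\ge(0.82-\zeta)^+.$$

*Proof.* Both sides vanish if $\zeta\ge1$. Otherwise write $\zeta=e^{-v}$ with $v>0$, and call the left side $H$.

Suppose $kv\le1$. Then $H=kv(1-\zeta)\ge0$. Since $1-e^{-v}\le2v/(2+v)$,

$$1-\zeta-H=(1-kv)(1-e^{-v})\le\frac{2v(1-kv)}{2+v}\le0.18 .$$

The last step is equivalent to $2kv^2-1.82v+0.36\ge0$, which holds because $1.82^2<2.88k$.

Suppose $kv>1$. Then $\zeta<0.82$, and

$$1-\zeta-H=(kv-1)e^{-v}\le ke^{-1-1/k}=0.178\ldots<0.18.\qquad∎$$

**Theorem 2.5.** *Every admissible $f$ satisfies $A(f)\ge0.82\,DB$. Hence $LP\ge0.82\,DB$ for every instance of (1) with one destination.*

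*Proof.* Both sides are continuous in the $\delta_t$ and the $\Delta_i$, so we may assume that all $\gamma_t$ and $g_i$ are positive.

First, we put an optimal dual solution in a convenient form. Take $\mu$ from an optimal solution of (3), fix $\eta>0$, and define

$$\varphi(\xi)=\eta\xi+\max_j\frac1{U_j}\sum_{i\le j}(\xi\Delta_i-\mu_i)^+,\qquad\pi_t=\varphi(\delta_t)\quad(t=1,\dots,T+1).$$

The constraints of (3) imply

$$\sum_i\mu_i+\sum_th_t\pi_t\le A(f)+\eta\sum_th_t\delta_t.\tag{4}$$

The function $\varphi$ is convex and strictly increasing, and $\pi_{T+1}=\varphi(0)=0$. So the slopes $\lambda_t=(\pi_t-\pi_{t+1})/\gamma_t$ satisfy $\lambda_1\ge\dots\ge\lambda_T>0$.

Second, we distribute all quantities over the pairs $(i,t)$. Let

$$m_{it}=\Delta_i\gamma_t,\qquad\zeta_{it}=\lambda_t/g_i,\qquad n_{it}=\min\{\delta_t\Delta_i,\mu_i\}-\min\{\delta_{t+1}\Delta_i,\mu_i\}.$$

Then $0\le n_{it}\le m_{it}$ and $m_{it}\zeta_{it}=h_i(\pi_t-\pi_{t+1})$. Telescoping in $t$ gives

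$$\sum_{i,t}n_{it}\le\sum_i\mu_i,\qquad\sum_{(i,t):\,i\le t}m_{it}=DB,\qquad\sum_{(i,t):\,i\le t}m_{it}\zeta_{it}=\sum_ih_i\pi_i.\tag{5}$$

For a rectangle $R=\{(i,t):i\le j,\ t\ge s\}$, telescoping also gives

$$\sum_R(m_{it}-n_{it})=\sum_{i\le j}(\delta_s\Delta_i-\mu_i)^+\le U_j\pi_s=\sum_Rm_{it}\zeta_{it}.\tag{6}$$

Third, we combine these inequalities. Since $g$ and $\lambda$ are nonincreasing, for every $\theta>0$ the set

$$R_\theta=\{(i,t):\lambda_t<\theta\le g_i\}$$

is empty or is such a rectangle. Apply (6) to $R_\theta$ and integrate over $\theta>0$ against $k\,d\theta/\theta$, with $k=15/13$. The pair $(i,t)$ receives total weight $C_{it}=k(\ln(1/\zeta_{it}))^+$, so

$$\sum_{i,t}C_{it}n_{it}\ge\sum_{i,t}C_{it}m_{it}(1-\zeta_{it}).$$

From $0\le n_{it}\le m_{it}$ we have $C_{it}n_{it}\le n_{it}+(C_{it}-1)^+m_{it}$. Together with Proposition 2.4, this yields

$$
\begin{aligned}
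\sum_{i,t}n_{it}&\ge\sum_{i,t}m_{it}\big(\min\{C_{it},1\}-C_{it}\zeta_{it}\big)\\
&\ge\sum_{i,t}m_{it}(0.82-\zeta_{it})^+\ \ge\sum_{(i,t):\,i\le t}m_{it}(0.82-\zeta_{it}).
\end{aligned}
$$

By (5), $\sum_i\mu_i+\sum_th_t\pi_t\ge0.82\,DB$. Now use (4) and let $\eta\to0$. The statement about $LP$ follows from Theorem 2.3. ∎

The same constant can be achieved in all periods at once, by a schedule that does not depend on the discount factors.

**Corollary 2.6.** *Every instance of (1) with one destination has a feasible solution with $px^t\ge0.82\,CP(U_t)$ for every $t$.*

*Proof.* The vectors $(px^1,\dots,px^T)$ of feasible solutions form a polytope. Suppose none of them dominates $0.82f$. By separation, there is $\gamma\ge0$ with $\max\sum_t\gamma_tpx^t<0.82\sum_t\gamma_tf_t$. After a small perturbation, $\gamma>0$. This contradicts Theorem 2.5 for the discount factors $\delta_t=\sum_{s\ge t}\gamma_s$. ∎

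The constant cannot be improved by much.

**Proposition 2.7.** *For every $T$ there is an instance with one destination, geometric discounting and proportional capacities for which*

$$\frac{LP}{DB}\le\frac{\sqrt3}2+\frac1T\Big(1-\frac{\sqrt3}2\Big).$$

*There is also a stationary instance with one destination and $LP/DB\le0.9$.*

*Proof.* By Theorem 2.3 it suffices to give an admissible $f$ and a feasible solution of (3). Let $F=1+\sqrt3$, $\tau=F+2$ and $u=1/F$. Take

$$U_j=\tau^j,\qquad\Delta_i=F^i,\qquad\delta_t=F^{-t}.$$

Then $g_{i+1}/g_i\le F/(\tau-1)<1$, so $f$ is admissible, and $DB=T$. Set

$$\mu_i=u,\qquad e_{it}=(F^{i-t}-u)^+,\qquad\pi_t=(1-u)\tau^{-t}.$$

Note that $e_{it}=0$ for $i<t$. Feasibility therefore amounts to $S_n\le(1-u)\tau^n$ for $n\ge0$, where $S_n=\sum_{l=0}^n(F^l-u)$.

We have $S_0=1-u$ and $S_1=1+F-2u=\tau S_0$. For $l\ge2$ we have $F^l-u\le\tau(F^{l-1}-u)$, because $2F^{l-1}\ge1+u$. Hence $S_n\le\tau S_{n-1}$ for all $n\ge1$, as required.

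The objective value of this solution is

$$Tu+(1-u)\Big(1+(T-1)\big(1-\tfrac1\tau\big)\Big)=T-(T-1)\frac{1-u}\tau,$$

and $(1-u)/\tau=1-\sqrt3/2$.

For the stationary instance take $T=2$, $\delta=1/2$ and $f=(2,3)$, so that $DB=5/2$. The solution $\mu=(1,0)$, $\pi=(1,1/4)$, $e_{it}=(\delta_t\Delta_i-\mu_i)^+$ is feasible for (3) and has value $9/4$. ∎

### 2.3 Several destinations: Johnson's formulation

#### 2.3.1 The worst mine with given single-period values

With several destinations the truncation argument fails. A solution for a small capacity may dump a block that a solution for a larger capacity sends to the mill. We can still take convex combinations of single-period solutions, which gives

$$B(f)=\max\Big\{\sum_{j,t}\delta_tf_jw_{jt}:\ \sum_{j,t}w_{jt}\le1,\quad\sum_jU_jw_{jt}\le h_t,\quad w\ge0\Big\}.\tag{7}$$

The dual is

$$B(f)=\min\Big\{\mu+\sum_th_t\pi_t:\ \mu+U_j\pi_t\ge\delta_tf_j,\quad\mu,\pi\ge0\Big\}.\tag{8}$$

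For admissible $f$, let $COL(f)$ be the following mine. It is a column of $T$ blocks, with block $i+1$ directly above block $i$. There is one resource, the mill, with $c=1$. Block $i$ earns $\Delta_i$ and consumes $h_i$ if it is milled. It earns and consumes nothing if it is dumped. Thus the grade $g_i$ improves with depth.

**Theorem 2.8.** *Let $f$ be admissible. Every instance with single-period values $f$ has $LP\ge B(f)$. The mine $COL(f)$ has single-period values $f$ and $LP=B(f)$.*

*Proof.* Let $\bar y^j$ be optimal for $CP(U_j)$ and let $w$ be optimal for (7). Since $P$ is convex and contains $0$, the vectors $y^t=\sum_{s\le t}\sum_jw_{js}\bar y^j$ form a feasible solution of (1) with value $B(f)$.

In $COL(f)$, problem $CP(U_j)$ is solved by milling blocks $1,\dots,j$ and dumping the rest, so its value is $f_j$. To bound $LP$, take an optimal solution of (8). It has $\pi_t=\delta_t\theta_t$, where

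$$\theta_t=\max_j\,(f_j-\mu/\delta_t)^+/U_j$$

is nonincreasing in $t$. Let $v_i(t)=\delta_th_i(g_i-\theta_t)^+$. Since the $g_i$ are sorted,

$$\sum_iv_i(t)=\max\Big\{0,\ \max_j(\delta_tf_j-U_j\pi_t)\Big\}\le\mu\qquad\text{for every }t.\tag{9}$$

Price the mill constraints by $\pi$. The value of any feasible schedule is then at most

$$\sum_th_t\pi_t+\sum_{i,t}v_i(t)(x_i^t-x_i^{t-1}).$$

For $\alpha\in(0,1]$, let $t_i(\alpha)$ be the first period with $x_i^t\ge\alpha$, or $T$ if there is none. The double sum is at most $\int_0^1\sum_iv_i(t_i(\alpha))\,d\alpha$, and the precedences give $t_1(\alpha)\ge\dots\ge t_T(\alpha)$. By (9), it suffices to show that the maximum of $\sum_iv_i(t_i)$ over $t_1\ge\dots\ge t_T$ is attained with all $t_i$ equal.

Take a maximizer that uses as few distinct periods as possible. Suppose that it uses $t<t'$ and no period in between. Consider

$$\chi(g)=\delta_t(g-\theta_t)^+-\delta_{t'}(g-\theta_{t'})^+,$$

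so that $v_i(t)-v_i(t')=h_i\chi(g_i)$. The function $\chi$ is nonpositive for $g\le\theta_t$ and nondecreasing for $g\ge\theta_t$.

If $\chi(g_i)\le0$ for every block assigned to $t$, move those blocks to $t'$. Otherwise $\chi(g_i)>0$ for every block assigned to $t'$, because these blocks are deeper, and we move them to $t$. Either move preserves the ordering, does not lower the sum, and uses one period fewer. This is a contradiction. ∎

When capacities may grow, no constant guarantee is possible.

**Proposition 2.9.** *For fixed $T$, the infimum of $LP/DB$ over all instances of (1) with $DB>0$ is $1/T$. One resource and two destinations suffice to approach it.*

*Proof.* Fix $j$. Set $w_{jt}=h_t/U_j$ for $t\le j$, and set all other entries to zero. This gives $B(f)\ge\delta_jf_j\ge\delta_j\Delta_j$. Averaging over $j$ yields $B(f)\ge DB/T$.

Conversely, for $M>1$ take $U_j=M^{2j}$, $f_j=\sqrt{U_j}$ and $\delta_t=M^{-t}$. Then $f$ is admissible and $DB\ge T(1-1/M)$. The solution $\mu=1$, $\pi_t=M^{-2t-1}$ is feasible for (8) and has value at most $1+T/M$. Apply Theorem 2.8 and let $M\to\infty$. ∎

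#### 2.3.2 The stationary case

Let $L(u)=u(1-\ln u)=\int_0^u\ln(1/s)\,ds$. The Hill–Kertz constant $\kappa\approx0.745$ is the unique number in $(0,1)$ such that

$$\int_0^1\frac{du}{K(u)}=\frac1\kappa,\qquad\text{where }K(u)=1-\kappa+\kappa L(u).$$

The function $K$ is concave and increases from $1-\kappa$ to $1$ on $[0,1]$. Let $Y$ be its inverse, extended by zero on $[0,1-\kappa]$. Then $Y$ is convex and nondecreasing on $[0,1]$. Writing $1/K(u)=1+\int_{K(u)}^1\xi^{-2}d\xi$ and exchanging the integrals gives

$$1+\int_0^1\frac{Y(\xi)}{\xi^2}\,d\xi=\frac1\kappa.\tag{10}$$

**Theorem 2.10.** *Every stationary instance, with any number of resources and destinations, has $LP\ge\kappa\,DB$. No larger constant is valid for all stationary instances, even with one resource and two destinations.*

*Proof.* By Theorem 2.8 we may work with $B(f)$. Write $\delta=e^{-\varepsilon}$ and $G_t=(1-\delta^t)/(1-\delta)$.

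*The guarantee.* For $u\in(0,1)$ define

$$\tilde N(u)=\lceil\ln(1/u)/\varepsilon\rceil,\qquad N(u)=\min\{\tilde N(u),T\}.$$

The set where $N=j$ has length $\gamma_j$. Also $\int_0^1N=G_T$ and $\int_0^1\tilde N=1/(1-\delta)$.

For $t=0,\dots,T$, let $u_t$ be the least $u\in[0,1]$ with $\kappa\int_u^1N\le G_t$. Then $1=u_0\ge\dots\ge u_T=0$, and $\kappa\int_{u_t}^1N=G_t$ whenever $u_t>0$. Set

$$w_{jt}=\kappa\,\delta^{1-t}\cdot\text{length}\{u\in(u_t,u_{t-1}):N(u)=j\}.$$

Its objective value in (7) is $\kappa\sum_j\gamma_jf_j=\kappa\,DB$. The capacity constraints hold, since

$$\sum_jjw_{jt}=\kappa\delta^{1-t}\int_{u_t}^{u_{t-1}}N\le\delta^{1-t}(G_t-G_{t-1})=1.$$

It remains to bound the total weight. With $\omega_t=\delta^{-t}-\delta^{1-t}$,

$$\sum_{j,t}w_{jt}=\kappa\sum_t\delta^{1-t}(u_{t-1}-u_t)=\kappa\Big(1+\sum_{t<T}\omega_tu_t\Big).\tag{11}$$

We claim that $u_t\le Y(\varepsilon/\omega_t)$. This is clear if $u_t=0$. If $u_t>0$, then $N\le\tilde N$ and $\int_0^u\tilde N\ge L(u)/\varepsilon$ give

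$$\frac{1-\delta^t}{1-\delta}=\kappa\int_{u_t}^1N\le\frac\kappa{1-\delta}-\frac{\kappa L(u_t)}\varepsilon .$$

Rearranging and using $\varepsilon\ge1-\delta$, we obtain

$$\frac\varepsilon{\omega_t}=\frac{\varepsilon\delta^t}{1-\delta}\ge\frac{\varepsilon(1-\kappa)}{1-\delta}+\kappa L(u_t)\ge K(u_t),$$

which proves the claim.

On the interval $[\delta^t,\delta^{t-1}]$, the measure $\xi^{-2}d\xi$ has mass $\omega_t$ and mean $\varepsilon/\omega_t$. By Jensen's inequality,

$$\omega_tu_t\le\omega_tY(\varepsilon/\omega_t)\le\int_{\delta^t}^{\delta^{t-1}}\frac{Y(\xi)}{\xi^2}\,d\xi.$$

Now (10) and (11) give $\sum_{j,t}w_{jt}\le1$. Hence $B(f)\ge\kappa\,DB$.

*The example.* Define

$$\Theta(u)=\kappa\int_0^u\frac{ds}{K(s)^2},\qquad\Phi(s)=\min_{0\le u\le1}\Big\{\frac1{K(u)}+s\,\Theta(u)\Big\}\quad(s\ge0).$$

The function $\Phi$ is positive, concave, nondecreasing and bounded by $1/(1-\kappa)$. The derivative in $u$ of the expression in braces is $\kappa(s+\ln u)/K(u)^2$, so the minimum is attained at $u=e^{-s}$.

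Take the admissible vector $f_j=\Phi(\varepsilon j)$, and set $\mu=1$ and $\pi_t=\varepsilon\delta_t\Theta(Y(\delta_t))$. Choose $u=Y(\delta_t)$ in the definition of $\Phi$. Since $K(Y(\delta_t))\ge\delta_t$, this gives $\delta_tf_j\le1+j\pi_t$. So $(\mu,\pi)$ is feasible for (8).

Let $\varepsilon\to0$ and $\varepsilon T\to\infty$. By dominated convergence,

$$\sum_t\pi_t\to J:=\int_0^1\Theta(Y(\xi))\,d\xi=\kappa\int_0^1\Theta(u)\ln\frac1u\,du,$$

$$DB\to\int_0^1\Phi\Big(\ln\frac1u\Big)du=\int_0^1\Big(\frac1{K(u)}+\Theta(u)\ln\frac1u\Big)du=\frac{1+J}\kappa .$$

Thus $LP/DB\to\kappa$ on the mines $COL(f)$. ∎

### 2.4 Fixing the destinations in advance

C-PIT is obtained from Johnson's formulation by choosing destinations before scheduling. We allow this choice to be fractional. A *destination plan* $\sigma$ gives each block shares $\sigma_b^d\ge0$ with $\sum_d\sigma_b^d=1$. Averaging profits and consumptions with these shares produces an instance with one destination. Let $LP(\sigma)\le LP$ denote its value.

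The tight example below adapts the known example for single-threshold stopping rules [7, 8].

**Theorem 2.11.** *Every stationary instance has a destination plan with*

$$LP(\sigma)\ge(1-1/e)\,DB\ge(1-1/e)\,LP.$$

*For every $\eta>0$ there is a stationary instance, with one resource and two destinations, in which $LP>0$ and every plan has $LP(\sigma)\le(1-1/e+\eta)\,LP$.*

*Proof.* Let $G=\sum_t\delta^{t-1}\in[1,T]$. Since $\sum_t\gamma_t=1$ and $\sum_tt\gamma_t=G$, concavity gives $DB\le CP(G)$.

Let $\bar y$ be optimal for $CP(G)$, and let $\sigma$ be its destination shares, chosen arbitrarily on unmined blocks. The schedule $y^t=\min\{t/G,1\}\,\bar y$ is feasible and follows $\sigma$. Write $G=n+\phi$ with $n$ an integer and $0\le\phi<1$. As $\delta\ge1-1/G$, the value of this schedule is

$$\frac{CP(G)}G\Big(\sum_{t=1}^n\delta^{t-1}+\phi\delta^n\Big)\ge CP(G)\Big(1-\big(1-\tfrac1G\big)^n\big(1-\tfrac\phi G\big)\Big)\ge\Big(1-\frac1e\Big)CP(G).$$

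For the second claim let $\delta=e^{-\varepsilon}$, $\beta=1/(e-2)$ and $a=\beta/\varepsilon$. Consider $COL(f)$ with $f_j=a+j$. The bottom block is worth $1+a$, and every other block is worth $1$.

Let $n=\lfloor\sqrt T\rfloor$, with $T$ large. In (7), take $w_{11}=1-n/T$ and $w_{Tt}=1/T$ for $t=2,\dots,n+1$. This shows that

$$\liminf_{T\to\infty}LP\ge a+\frac1{1-\delta}\ge\frac{1+\beta}\varepsilon .$$

Now fix a plan. Let $\sigma_i$ be the share of block $i$ sent to the mill, and let $m=\sum_i\sigma_i$. We may assume $m>0$. The tonnage $M_t=\sum_i\sigma_ix_i^t$ milled by period $t$ is at most $\min\{t,m\}$. The precedences give $x_1^t\le M_t/m$, so the undiscounted profit by period $t$ is at most $(1+a/m)\min\{t,m\}$. Therefore

$$LP(\sigma)\le\Big(1+\frac am\Big)\sum_t\gamma_t\min\{t,m\}\le\Big(1+\frac am\Big)\int_0^m\delta^{s-1}ds=\frac{v+\beta}{\delta\varepsilon\,\psi(v)},\tag{12}$$

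where $v=\varepsilon m$ and $\psi(v)=v/(1-e^{-v})$.

The function $\psi(v)=\frac v2+\frac v2\coth\frac v2$ is convex, and the choice of $\beta$ gives $\psi(1)=(1+\beta)\psi'(1)$. Its tangent at $1$ then shows that $\psi(v)\ge\psi(1)(v+\beta)/(1+\beta)$. Hence

$$LP(\sigma)\le\frac{(1-1/e)(1+\beta)}{\delta\varepsilon}$$

for every $\sigma$ and $T$. Choose $\delta$ close to $1$, and then $T$ large. ∎

This loss is a property of the relaxations. An optimal integer schedule defines its own destination plan, which loses nothing for the integer problem.

### 2.5 The resulting algorithm

The proofs give the following extension of the Critical Multiplier Algorithm.

1. Solve the $T$ independent problems $CP(U_t)$, and compute $DB$.
2. Solve (2) if there is one destination, and (7) otherwise.
3. Combine the single-period solutions as in Theorem 2.3 or Theorem 2.8.

The output is feasible for (1) and meets the guarantees of Table 1. No procedure can guarantee more as a function of $f$, because on the mines constructed above no better fractional schedule exists.

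The constraints of (3) and (8) are also linear in $f$. For any given capacity profile and discount factors, the exact worst-case ratio is therefore the value of one small linear program: let $f$ vary in (3) or (8), subject to admissibility and $DB=1$.

## 3 Examples

The experiments in [6] use 15 periods and a discount rate of 10%. We show that the decomposition can already be noticeably inexact for these values. In this section $T=15$, $h_t=1$ and $\delta_t=1.1^{1-t}$.

### 3.1 Two capacity constraints

Take one destination and two blocks of profit 10, without precedences. The first needs 5 years of mill capacity and 1 year of fleet capacity. The second needs 10 and 14 years, respectively. If the fleet moves five times the tonnage that the mill can treat, the first block is pure ore and the second has stripping ratio 6.

Here $f_t=t+\min\{t,5\}$, so $DB=12.536\ldots$. The pairs of fractions that can be extracted in one period form a polygon with nonzero vertices $(\frac15,0)$, $(\frac1{15},\frac1{15})$ and $(0,\frac1{14})$. Pricing the availability of the first block at 4 gives

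$$LP\le4+\sum_{t=1}^{15}\max\Big\{\frac{10\delta_t-4}5,\ \frac{20\delta_t-4}{15},\ \frac{10\delta_t}{14}\Big\}=11.721\ldots$$

So $DB$ exceeds $LP$ by more than 6.9%.

### 3.2 Two destinations

Take $COL(f)$ with $f_j=11+j$, so that $DB=19.366\ldots$. Set $\mu=10$, $\pi_1=2$, and $\pi_t=(26\delta_t-10)^+/15$ for $t\ge2$.

This solution is feasible for (8). For $t=1$ the constraint reads $10+2j\ge11+j$. For $t\ge2$ it is linear in $j$ and holds at $j=0$ and $j=15$. The objective value is $15.98\ldots$, so $DB$ exceeds $LP$ by more than 21%.

### 3.3 Additional observations

- **Dropping resources.** With one destination, the least of the single-resource bounds, as used in [6], is never smaller than $DB$. It has no constant guarantee. Take $T=1$, $\delta_1=h_1=1$, $c=(1,1)$, and two blocks of profit 1 with consumptions $(M,1)$ and $(1,M)$, where $M\ge1$. Both single-resource bounds are at least 1, while $LP=DB=2/(M+1)$.

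- **The most profitable destination.** The customary plan described in [6] sends each block to its most profitable destination. It has no constant guarantee either. In the column with $f_j=a+j$, fix $\delta$ and take $a=\sqrt T$. This plan has $m=T$, so its value stays bounded as $T$ grows, by the inequalities in (12). Dumping the upper blocks and milling the bottom one in period 1 earns $1+\sqrt T$.

- **The value of a stockpile.** Suppose that the destinations are a mill and a dump, and that milling is the only activity using a resource. Allow dumped material to be milled later at no extra cost and without mixing. Each block then splits into an extraction activity and a subsequent milling activity. The result is an instance with one destination, one resource and the same single-period values, so by [6] its LP value is $DB$. By Theorem 2.10, such a stockpile multiplies the LP value of a stationary mine by at most $1/\kappa\approx1.3415$, and this factor is best possible.

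- **Three-dimensional block models.** Each block of a column can be divided into a rectangular bench of identical blocks, with the same grid on every bench. Add any slope precedences [13] between benches that include the vertical arcs. Averaging over each bench turns feasible solutions into feasible solutions for the column, and copying does the reverse. The column examples therefore also hold for horizontally layered deposits.

## 4 Final Remarks

The two extensions proposed in [6] behave differently. Under proportional capacities, adding resources costs the decomposition at most 18% of its bound, however many are added. Adding a second destination can cost a factor $T$. For stationary mines it costs at most a fraction $1-\kappa\approx25.5\%$. The last two bounds are tight.

We have not determined the best universal constant for one destination. Theorem 2.3 gives the exact worst case for each capacity and discount profile, but we only locate the infimum over all profiles between $0.82$ and $\sqrt3/2$. The mines of Proposition 2.7 use a number of resources that grows with $T$, so two resources may admit a better constant.

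Our guarantees do not cover minimum production or blending constraints. They also leave open the further loss incurred when a fractional schedule is rounded.
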